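# Semi-Infinitely Constrained Markov Decision Processes and Their Smallest Finite Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-infinitely constrained Markov decision process (SICMDP) has one constraint for each point of an $m$-dimensional index set. We ask for the smallest linear program, or ordinary constrained MDP, that reproduces its feasible policies up to violation $\epsilon$. For smooth costs, a grid uses $\epsilon^{-m/2}$ constraints. We prove that for every $m\ge7$ the worst-case optimum is $\epsilon^{-(m-3)/2+o(1)}$. One added state thus saves a factor of about $\epsilon^{-3/2}$, and in the worst case nothing saves more. For costs that are only Lipschitz, the grid exponent is optimal in every dimension. The same methods give the exact exponent $(d-4)/2$ for polyhedral approximation of the $d\times d$ semidefinite cone, for each fixed $d\ge8$.

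## 1 Introduction

Constrained Markov decision processes (CMDPs) impose finitely many bounds on expected costs [2]. Zhang, Peng, Yang and Zhang [1] introduced SICMDPs for bounds that must hold at every time, location or parameter value. They compare their model with the CMDP obtained by putting a grid on the index set, and find this *naive discretization* inefficient.

However, a grid is only one way to produce a CMDP. One may also add states and actions whose occupancies serve as auxiliary variables. **How small can an ordinary CMDP be if it is to replace a given SICMDP for every reward?**

We give a construction and a lower bound. For $C^\infty$ costs, they bound the worst-case exponent of $1/\epsilon$ as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| grid | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | $m/2$ |
| construction | 0 | 1/2 | 1 | 5/4 | 3/2 | 7/4 | $(m-3)/2$ |
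| lower bound | 0 | 1/4 | 1/2 | 3/4 | 1 | 3/2 | $(m-3)/2$ |

The construction works for all smooth costs, while the lower bound already holds for quadratic costs and one state. A gap remains for $2\le m\le6$.

We also locate the smoothness at which the grid stops being optimal. Its exponent is optimal for Lipschitz costs and for Lipschitz gradients, and is suboptimal for Lipschitz Hessians. Finally, we prove a polynomial lower bound for the sewage model of [1].

## 2 Related work

Still [3] analyzed discretization in semi-infinite programming. Exchange methods [4], which SI-CRL [1] uses, select constraints for a particular reward. Our reformulations serve all rewards at once.

Yannakakis [5] related linear programs with auxiliary variables to nonnegative factorizations. Ben-Tal and Nemirovski [6] approximated the disc with $O(\log(1/\epsilon))$ inequalities, and Bogomolov et al. [7] obtained polylogarithmic formulations of cyclic polytopes. Our case $m=1$ adapts their arguments. The lower bounds of Braun et al. [8] and Fawzi [9] for spectrahedra concern growing dimension at fixed accuracy. Obstructions to exact conic lifts appear in [10–12]. We know of no published determination of the accuracy exponent for a fixed semidefinite cone of order at least three.

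The closest construction is that of Kwan, Sauermann and Zhao [13], which builds on Shitov [14]. They let distant patches of a polytope share variables and absorb the resulting error in the slack. We apply this idea recursively to thin tiles along paraboloids, where many errors overlap. Our reduction to squares follows Fefferman and Phong [15].

The lower bound uses the classical $L^2$ smoothing of the Radon transform, as do the incidence bounds in [16]. Its conditioning scheme comes from direct sum theorems in communication complexity [17]. See [18] for information methods in extension complexity, and [19] for the role of overlap among rectangles.

## 3 The Reformulation Model

Let $M=\langle\mathcal S,\mathcal A,Y,P,r,c,u,\mu,\gamma\rangle$ be a feasible SICMDP with finite $\mathcal S,\mathcal A$, costs in $[0,1]$, and $Y=[0,1]^m$. Its normalized occupancy measures form a polytope $\mathcal V$, defined by the flow equations and $\nu\ge0$. Put
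$$\sigma_\nu(y)=u_y-\frac{\nu^\top c_y}{1-\gamma},\qquad K_\epsilon=\{\nu\in\mathcal V:\sigma_\nu\ge-\epsilon\text{ on }Y\}.$$
We call $\sigma_\nu$ the slack. The feasible set is $K_0$.

**Definition 1.** An *$\epsilon$-reformulation of size $N$* is a system of $N$ linear inequalities and any number of linear equations in variables $(\nu,\xi)$, whose projection $K$ satisfies $K_0\subset K\subset K_\epsilon$. The least size is $N_M(\epsilon)$.

Maximizing any reward over $K$ gives a policy with at least the optimal value and with violation at most $\epsilon$. An ordinary CMDP whose feasible occupancies map affinely onto such a $K$ is a reformulation. Its size is its number of state-action pairs plus its number of constraints.

**Definition 2.** For an integer $\alpha\ge1$, $M$ is *$\alpha$-smooth* if the $y$-derivatives of $u_y$ and $c_y(s,a)$ of orders $0,\dots,\alpha-1$ are bounded by some $L$ and are $L$-Lipschitz.

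The standing assumption of [1] is $\alpha=1$. Grids give size $O(\epsilon^{-m})$ for $\alpha=1$ and, by multilinear interpolation, $O(\epsilon^{-m/2})$ for $\alpha\ge2$.

**Example 1 (Quadratic costs).** Let $\phi_i$ run over the monomials of degree at most two on $Y$. The SICMDP $M_m$ has one state, actions $(i,\pm)$, costs $(1\mp\phi_i(y))/2$, $u_y=1$ and $\gamma=1/2$. Then
$$\sigma_\nu=\sum_i(\nu_{i,+}-\nu_{i,-})\phi_i.$$
Every quadratic with coefficient $\ell_1$-norm at most one is a slack.

**Example 2 (Discharge of sewage, after [1]).** States are outfalls $s\in[0,1]^2$, an action selects the next outfall, and $c_y(s)=1/(1+|y-s|^2)$. We take $\mu$ uniform, $\gamma=1/2$ and $u_y=2(1+\Delta)\sum_s\mu(s)c_y(s)$. This allows $1+\Delta$ times the pollution of the uniform policy.

## 4 Algorithm

A *dictionary* is a finite family of nonnegative functions. It *generates* their nonnegative linear combinations. Let $D_m(k,\theta)$ be the least size of a dictionary on $[0,1]^m$ that generates every polynomial $p$ of degree at most $k$ with $\theta\le p\le1$.

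Let $\varphi$ apply $t\mapsto3t^2-2t^3$ to each coordinate. It is a bijection of $Y$, and it maps $Y^+=[-1/2,3/2]^m$ into $Y$. Composing with it removes boundary effects.

**Algorithm 1** (for $\alpha\ge2$ and $0<\epsilon\le1$).

1. Divide $Y$ into cubes $Q$ of side $h\asymp\epsilon^{1/\alpha}$, with $h\le1/2$.
2. On each $Q$, let $p_{\nu,Q}$ be the Taylor polynomial of $\sigma_\nu\circ\varphi$ of degree $\alpha-1$ at the center. Choose $h$ so that the error is at most $\epsilon/4$ for all $\nu\in\mathcal V$.
3. Transfer to each $Q$ a dictionary $(g_{Q,i})$ attaining $D_m(\alpha-1,c\epsilon^{1-2/\alpha})$, for a small constant $c$.
4. Return the system
$$\nu\in\mathcal V,\qquad\xi\ge0,\qquad p_{\nu,Q}+\epsilon/2=\sum_i\xi_{Q,i}\,g_{Q,i}\quad\text{on each }Q.$$

These identities are linear equations in finitely many variables, so finitely many of them imply the rest.

**Remark 1.** The output can be realized as an ordinary CMDP. The variables $\xi$ are bounded, since the $g_{Q,i}$ are nonnegative and nonzero. Add one absorbing state with zero reward and half the initial mass. Give it one action for each suitably scaled $\xi_{Q,i}$, and one spare action. Write each independent equation as two cost constraints. The size changes by a constant factor, and the added constraints involve neither $P$ nor $r$.

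## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive constants that do not depend on the accuracy.

### 5.1 Size of the Construction

Define
$$\kappa_m=\begin{cases}(m-1)/2,&1\le m\le3,\\(m+1)/4,&3\le m\le7,\\(m-3)/2,&m\ge7.\end{cases}$$

**Theorem 1.** For all $m,k$ and $\eta>0$, we have $D_m(k,\theta)\le C\theta^{-\kappa_m-\eta}$ for $0<\theta\le1$.

**Theorem 2.** Suppose $M$ is $\alpha$-smooth with $\alpha\ge2$. For every $\eta>0$, Algorithm 1 gives
$$N_M(\epsilon)\le|\mathcal S||\mathcal A|+C\epsilon^{-\kappa_m-(m-2\kappa_m)/\alpha-\eta},$$
where $C$ depends only on $m,\alpha,L,\gamma,\eta$. In particular, $N_M(\epsilon)\le\epsilon^{-\kappa_m+o(1)}$ if $c_y$ and $u_y$ are $C^\infty$.

*Proofs.* See Appendix A.

The main task is to generate the squared height above a hypersurface in $\mathbb R^{n+1}$. We cover the hypersurface by thin tiles, each of which carries a rescaled copy of the problem. Tiles tangent to a common paraboloid share their dictionary, so using one tile also deposits mass on the others. At height $W$, in units of tile thickness, about $W^{n/2-1}$ deposits overlap, while the available slack is $W^2$. The construction therefore works up to $n=6$, that is, $m=7$. Further coordinates are discretized.

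### 5.2 Lower Bounds and Optimality

The following bounds hold for all sufficiently small $\epsilon$.

**Theorem 3.** For $m\ge2$,
$$N_{M_m}(\epsilon)\ge c\,\epsilon^{-\max\{(m-1)/4,\ (m-3)/2\}}.$$
Hence, for $m\ge7$, the worst-case size over $C^\infty$ SICMDPs is $\epsilon^{-(m-3)/2+o(1)}$.

**Corollary 1.** Fix $d\ge8$. Within the symmetric $d\times d$ matrices of trace one, the smallest linear system whose projection lies between $\{Z\succeq0\}$ and $\{Z\succeq-\epsilon I\}$ has size $\epsilon^{-(d-4)/2+o(1)}$.

The exact exponent also shows that enlarging the MDP cannot lower the dimension of the index set.

**Corollary 2.** Let $m=2$ or $m\ge7$. Suppose the feasible set of $M_m$ is an affine image of that of a $C^\infty$ SICMDP on $[0,1]^{m'}$ with a strictly feasible policy. Then $m'\ge m$.

**Theorem 4.** For all $m,\alpha\ge1$ and $\eta>0$, some $\alpha$-smooth SICMDP with one state and a strictly feasible policy has $N_M(\epsilon)\ge c\epsilon^{-m/\alpha+\eta}$.

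By Theorems 2 and 4, in every dimension the grid has the optimal worst-case exponent exactly when $\alpha\le2$.

**Theorem 5.** For every $\eta>0$, there are a finite set of outfalls and $\Delta>0$ for which Example 2 has $N_M(\epsilon)\ge c\epsilon^{-1/4+\eta}$.

*Proofs.* See Appendix B.

**Remark 2.** These results concern size. We make no claim about bit complexity, and our constants are large. The lower bounds do not apply to methods that adapt their constraints to the reward.

## 6 Conclusion

We have determined the worst-case exponent of replacing a SICMDP by an ordinary CMDP for Lipschitz costs in every dimension, and for smooth costs when $m=1$ or $m\ge7$. The smooth cases $2\le m\le6$ remain open, as do finite $\alpha\ge3$ when $m\ge2$.

## A Omitted Proofs in Section 5.1

Unions of dictionaries generate sums, and pointwise products of dictionaries generate products. Dictionaries on the parts of a partition can be extended by zero and pooled. When dividing a cube, we assign each boundary point to one part. Put
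$$e_m=\sup_k\,\limsup_{\theta\to0}\frac{\log D_m(k,\theta)}{\log(1/\theta)}.$$

**Lemma A.1.** Let $\mathcal L$ be a finite-dimensional space of bounded functions on a set, and let $\theta>0$. Some dictionary generates all $p\in\mathcal L$ with $\theta\le p\le1$.

*Proof.* These functions form a compact set in the supremum norm. Each is interior to a simplex in $\mathcal L$ of diameter at most $\theta$, whose vertices are therefore nonnegative. Take the vertices of a finite subcover. ∎

**Lemma A.2.** We have $e_1=0$ and $e_{m+1}\le e_m+1/2$.

*Proof.* For $t,v\in[0,1]$ and $\omega(t)=|2t-1|$,
$$(t-v)^2=\tfrac14(\omega(t)-\omega(v))^2+(2t-1)_+(1-2v)_++(1-2t)_+(2v-1)_+,$$
$$(t-v)^2+1=t^2+2v(1-t)+(1-v)^2.$$
Apply the first identity $J$ times and then the second. This shows that $2J+3$ functions of $t$ generate every $(t-v)^2+4^{-J}$.

Let $\theta\le p\le1$ have degree at most $k$. Up to a nonnegative constant, $p-\theta$ is a product of factors $l(t)$ or $(t-v)^2+l(t)$, where $v\in[0,1]$ and $l$ is affine and nonnegative on $[0,1]$. Indeed, interior roots have even multiplicity, and each monic quadratic factor can be expanded at its minimizer on $[0,1]$.

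Add $4^{-J}$ to each quadratic factor. These factors have supremum norm at least $1/4$. By compactness, the product of the norms of all factors is at most $C$ times the norm of their product. So $p-\theta$ changes by at most $C4^{-J}$, which is at most $\theta/2$ for some $J=O(\log(2/\theta))$. The new product is generated by $O(J^k)$ functions. Subtracting it from $p$ leaves a polynomial in $[\theta/2,3\theta/2]$, which needs $O(1)$ more by Lemma A.1. Hence $e_1=0$.

For the second claim, cut the last coordinate into intervals of length $\asymp\sqrt\theta$. On each slab, linearly interpolate the two end values of $p-\theta/2$. This takes at most $2D_m(k,\theta/2)$ functions. Second derivatives of $p$ are bounded, so for thin enough slabs the remainder lies in $[\theta/4,3\theta/4]$. After rescaling the slab, it needs $O(1)$ functions. ∎

The next lemma is the core of the construction. Let $\Omega=[0,1]^n\times[-17,17]$. Let $\mathcal P_H$ consist of the polynomials $\psi$ of degree at most $k$ on $[0,1]^n$ with
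$$|\psi(0)|\le1,\qquad\|\nabla\psi(0)\|_\infty\le2,\qquad\sup\|\nabla^2\psi\|_{\rm op}\le H^{-2}.$$

**Lemma A.3.** Let $1\le n\le6$, $k\ge1$ and $\eta>0$. There is an integer $H$ such that, for $0<\delta\le1$, a dictionary of size $C\delta^{-(n+2)/2-\eta}$ on $\Omega$ generates all functions
$$(z-\psi(x))^2+\delta^2,\qquad\psi\in\mathcal P_H.$$

*Proof.* Let $S(\delta)$ be the least size. Take $H$ large and $R=\lceil\log H\rceil$. Until the last step, $C$ and $O(1)$ are independent of $H$. Note that $|\psi|\le16$. Lemma A.1 gives $S(\delta)\le C_H$ for $\delta>H^{-2}$, so suppose $\delta\le H^{-2}$.

*Tiles.* Divide $[0,1]^n$ into cubes $Q_j$ with corner $j/H$ and side $1/H$. Take $a\in\mathbb Z^n$ and $b\in\mathbb Z$ with $\|a\|_\infty\le2H$ and $|b|\le16H^2$. The tile $(j,a,b)$ has local coordinates
$$t=Hx-j,\qquad z'=H^2z-b-a\cdot t,$$
and consists of the points of $\Omega$ with $x\in Q_j$ and $|z'|\le17$. Give it the label
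$$\big(j\bmod R,\ \ a-2j,\ \ b-a\cdot j+|j|^2\big).$$
There are at most $B=CR^nH^{n+2}$ labels. Distinct tiles with the same label have distinct $j$, so they are disjoint.

Take a dictionary attaining $S(H^2\delta)$. For each member $g$ and each label, form the function that equals $g(t,z')$ on every tile with that label and is zero elsewhere. This gives at most $B\,S(H^2\delta)$ functions.

*Covering the graph.* Fix $\psi$ and write $w=z-\psi(x)$. Let
$$a=\lfloor H\nabla\psi(0)\rfloor,\qquad b_j=\lfloor H^2\psi(j/H)\rfloor,$$
and let $T_j$ be the tile $(j,a,b_j)$. The polynomial
$$\psi_j(t)=H^2\psi((j+t)/H)-b_j-a\cdot t$$
belongs to $\mathcal P_H$. Indeed, $\psi_j(0)\in[0,1)$, $\|\nabla\psi_j(0)\|_\infty\le1+\sqrt n/H$, and the Hessian bound is inherited.

In the coordinates of $T_j$ we have $H^2w=z'-\psi_j(t)$. Hence $|w|\le33H^{-2}$ on $\bigcup_jT_j$, and $|w|\ge H^{-2}$ elsewhere.

Our functions generate, for each $j$, the function $\Phi_j$ that equals
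$$H^{-4}(z'-\psi_j(t))^2+\delta^2$$
on each tile with the label of $T_j$, in that tile's own coordinates, and is zero elsewhere. It equals $w^2+\delta^2$ on $T_j$. On the other tiles it leaves a deposit of at most $CH^{-4}$.

*Bounding the deposits.* Fix $(x,z)\in\Omega$ with $x\in Q_{j'}$, and put $t=Hx-j'$. Suppose the point lies in a tile $(j',a',b')$ with the label of $T_j$, where $j\ne j'$. Then $d=j'-j\in R\mathbb Z^n\setminus\{0\}$, and equality of labels gives
$$a'=a+2d,\qquad b'=b_j+a\cdot d+|d|^2.$$
Let $\zeta=H\nabla\psi(0)-a\in[0,1)^n$. The Hessian bound gives
$$H^2\psi(x)=b_j+(a+\zeta)\cdot(d+t)+O(1).$$
Also $H^2z=b'+a'\cdot t+O(1)$. Subtracting,
$$W:=H^2w=|d|^2+(2t-\zeta)\cdot d+O(1).\tag{1}$$
For large $H$, this implies $W\ge|d|^2/2>33$. So no deposit falls on $\bigcup_jT_j$.

Write $d=Re$. By (1), $1\le|e|\le\sqrt{2W}/R$, and $|e|^2+R^{-1}(2t-\zeta)\cdot e$ lies in an interval of length one that does not depend on $j$. By the lattice count in Lemma C.1, at most $CW^2R^{-4}\log H$ indices $j$ contribute. The total deposit at $(x,z)$ is therefore at most
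$$Cw^2R^{-4}\log H\le w^2/2.$$

*The remainder.* We have shown that $w^2+\delta^2-\sum_j\Phi_j$ vanishes on $\bigcup_jT_j$ and lies in $[H^{-4}/2,C]$ elsewhere. Partition $\Omega$ according to membership in all possible tiles. This finite partition does not depend on $\psi$ or $\delta$. On each part the remainder is a polynomial of degree at most $2k$, and it is either zero or within these bounds. Lemma A.1 generates it with $C_H$ functions. Thus
$$S(\delta)\le B\,S(H^2\delta)+C_H.$$
Iterating gives $S(\delta)\le C'_H\,\delta^{-\log B/\log H^2}$. The exponent tends to $(n+2)/2$ as $H\to\infty$. ∎

**Lemma A.4.** For $m\le7$, we have $e_m\le(m+1)/4$.

*Proof.* We use induction, starting from $e_1=0$. Composing with $\varphi$ and rescaling, it suffices to generate on $Y$ the polynomials $f$ of any fixed degree $k$ that satisfy $\theta\le f\le1/16$ and $\|\nabla^2f\|_{\rm op}\le1/4$ on $Y^+$.

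Fix $0<\eta<1/4$, put $\tau=1/(m+1)$, and let $\theta$ be small. Divide $Y$ into cubes of side $h\asymp\theta^\eta$. For a cube $Q$ with lowest corner $y_0$, set
$$\rho=\max\{f(y_0)^{1/4},\ \|\nabla^2f(y_0)\|_{\rm op}^{1/2},\ h^{1-\tau}\}\le\tfrac12,\qquad F(x)=\rho^{-4}f(y_0+\rho x).$$
Then $F\ge\theta':=\theta\rho^{-4}$ on $[-1,1]^m$, and $Q$ corresponds to a subset of $[0,h^\tau]^m$. The terms of $F$ of even degree have bounded coefficients. Since $F(\pm x)\ge0$, the odd part is bounded by the even part. So all coefficients of $F$ are bounded. Let $c_0$ be a small constant, chosen below.

*Case 1: $\rho=h^{1-\tau}$.* Here $f\le Ch^{4(1-\tau)}$ on $Q$. So $D_m(k,c\theta h^{-4(1-\tau)})$ functions suffice.

*Case 2: $F(0)\ge c_0$.* Here $c_0/2\le F\le C$ on $Q$, and $O(1)$ functions suffice.

*Case 3: neither holds.* Then $F(0)<c_0$ and $\|\nabla^2F(0)\|_{\rm op}=1$. Using $F\ge0$ at $|x|=c_0^{1/2}$ gives $|\nabla F(0)|\le C\sqrt{c_0}$. Using $F(x)+F(-x)\ge0$ at $|x|=c_0^{1/4}$ gives $\nabla^2F(0)\succeq-C\sqrt{c_0}\,I$.

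For small $c_0$ the Hessian therefore has trace at least $1/2$. Some diagonal entry, say the last, is at least $1/(2m)$. Then $\partial_m^2F\ge1/(4m)$ on a cube $[-r_0,r_0]^m$, where $r_0\le1$ does not depend on $c_0$.

Write $x=(x',x_m)$. For small $c_0$ and $\theta$, we have $|\partial_mF(x',0)|<r_0/(4m)$ whenever $\|x'\|_\infty\le h^\tau$. So $\partial_mF(x',\cdot)$ has a unique zero $\chi(x')\in(-r_0,r_0)$. Taylor's formula with integral remainder gives
$$F=U(x)\,(x_m-\chi(x'))^2+F_1(x'),\qquad U\ge\tfrac1{8m},\qquad F_1=F(x',\chi(x'))\ge\theta'.$$
By implicit differentiation, the derivatives of $\chi,U,F_1$ of each fixed order are uniformly bounded.

Replace these three functions by their Taylor polynomials $\tilde\chi,\tilde U,\tilde F_1$ at zero, of degree $k'\ge2/(\eta\tau)$. The errors on $Q$ are $O(\theta^2)$. For a small constant $c$,
$$F=\tilde U\big[(x_m-\tilde\chi)^2+c\theta\rho^{-2}\big]+\big[\tilde F_1-\theta'/2\big]+E,$$
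where $E$ is a polynomial of bounded degree with $\theta'/4\le E\le\theta'$ on $Q$.

Both $\tilde U$ and $E$ need $O(1)$ functions. The second bracket lies in $[\theta/4,C]$ and needs $D_{m-1}(k',c\theta)$ functions. The first bracket equals $\rho^{-2}[(z-\psi(t))^2+c\theta]$, where
$$z=y_m-y_{0,m},\qquad t=(y'-y_0')/h,\qquad\psi(t)=\rho\,\tilde\chi(ht/\rho).$$
The coordinates $(t,z)$ do not depend on $\rho$. We have $|\psi(0)|\le1$, and the gradient and Hessian of $\psi$ are $O(h)$. So for small $\theta$, Lemma A.3 generates this bracket with $C\theta^{-(m+1)/4-\eta}$ functions.

Pool the dictionaries over all cases, all choices of the distinguished coordinate, and all $h^{-m}$ cubes. This gives
$$e_m\le\eta m+\max\Big\{\Big(1-\frac{4\eta m}{m+1}\Big)e_m,\ \ \frac{m+1}4+\eta,\ \ e_{m-1}\Big\}.$$
By Lemma A.2, $e_m$ is finite. If the first term is the maximum, then $e_m\le(m+1)/4$. Otherwise the induction hypothesis gives $e_m\le(m+1)/4+(m+1)\eta$. Let $\eta\to0$. ∎

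**Proof of Theorem 1.** Lemma A.2 covers $m\le3$, and Lemma A.4 covers $3\le m\le7$. For $m>7$, we get $e_m\le e_7+(m-7)/2\le(m-3)/2$. ∎

**Proof of Theorem 2.** Any solution of the system has $p_{\nu,Q}\ge-\epsilon/2$, and hence $\nu\in K_\epsilon$.

Conversely, let $\nu\in K_0$. Then $f=\sigma_\nu\circ\varphi$ is nonnegative on $Y^+$ and has a Lipschitz gradient. For $y,y'\in Q$,
$$f(y)\le f(y)+f(2y'-y)\le2f(y')+Ch^2.$$
The polynomial $p_{\nu,Q}+\epsilon/2$ is at least $\epsilon/4$ on $Q$, so the ratio of its maximum to its minimum is at most $C\epsilon^{2/\alpha-1}$. The dictionary therefore generates it. The size is $|\mathcal S||\mathcal A|+h^{-m}D_m(\alpha-1,c\epsilon^{1-2/\alpha})$, and Theorem 1 applies. ∎

## B Omitted Proofs in Section 5.2

**Lemma B.1 (after [5]).** Suppose a linear system with $N$ inequalities projects onto $K\ne\emptyset$. There are nonnegative Borel functions $f_i,g_i$ such that $l(\nu)=\sum_{i=0}^Nf_i(\nu)g_i(l)$ for every $\nu\in K$ and every affine $l$ that is nonnegative on $K$.

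*Proof.* Let $f_0=1$, and let the other $f_i$ be the slacks of the inequalities at the least-norm lift of $\nu$. Let $g_i(l)$ be the least-norm multipliers given by the affine Farkas lemma. These choices are semialgebraic, hence Borel. ∎

We next consider lines $x=(a,b)$ and points $p=(t,z)$ in the plane. Let $\lambda$ be the measure $dx\,dt=dp\,da$ on the incidence set $\{z=b+at\}$. Define
$$Rg(x)=\int g(t,b+at)\,dt,\qquad R^*f(p)=\int f(a,z-at)\,da,\qquad g_\delta(t,z)=g(t,z+\delta).$$

**Lemma B.2.** Let $f(x),g(p)\ge0$ be bounded Borel functions with compact support. For $\Lambda,\delta>0$,
$$\int fg\,\mathbf 1\{fg\le\Lambda\,(Rg)(R^*f)\}\,d\lambda\le\int fg_\delta\,d\lambda+8\sqrt{\Lambda\delta}\int fg\,d\lambda.$$

*Proof.* Fourier transformation in $b$ and $z$ gives
$$\int f(g-g_\delta)\,d\lambda=\iiint\overline{\hat f(a,\xi)}\,\hat g(t,\xi)\,e^{2\pi i\xi at}\,(1-e^{2\pi i\xi\delta})\,da\,dt\,d\xi.$$
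The kernel $e^{2\pi i\xi at}$ has norm $|\xi|^{-1/2}$ on $L^2(\mathbb R)$, and $|1-e^{2\pi i\xi\delta}|\le4\sqrt{|\xi|\delta}$. Hence
$$\Big|\int f(g-g_\delta)\,d\lambda\Big|\le4\sqrt\delta\,\|f\|_2\|g\|_2.\tag{2}$$

Put $Z=\int fg\,d\lambda$. For $l\in\mathbb Z$, let
$$A_l=\{x:2^lRg<f\le2^{l+1}Rg\},\qquad B_l=\{p:2^lg\le\Lambda R^*f\}.$$
Up to an $fg\,d\lambda$-null set, the disjoint rectangles $A_l\times B_l$ cover the event in the lemma. Moreover,
$$\sum_l2^{-l}\|f\mathbf 1_{A_l}\|_2^2\le2\int f\,Rg=2Z,\qquad\sum_l2^l\|g\mathbf 1_{B_l}\|_2^2\le2\Lambda\int g\,R^*f=2\Lambda Z.$$
The second bound sums a geometric series at each point. Apply (2) to each pair $f\mathbf 1_{A_l},\,g\mathbf 1_{B_l}$, and sum using Cauchy–Schwarz. The shifted terms total at most $\int fg_\delta\,d\lambda$, because the $A_l$ are disjoint. ∎

**Lemma B.3.** Let $m\ge2$ and let $\epsilon$ be small. Suppose nonnegative Borel functions satisfy
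$$\Big|\sum_{i=1}^Nf_i(\ell)g_i(y)-\ell(y)^2\Big|\le\epsilon$$
for all $y\in[0,1]^m$ and all affine $\ell$ with coefficient $\ell_1$-norm at most one. Then $N\ge c\epsilon^{-\max\{(m-1)/4,(m-3)/2\}}$.

*Proof.* Put $n=m-1$ and $\delta^2=8n(6n)^2\epsilon\le1$. For $j\le n$, take lines $x_j=(a_j,b_j)\in[0,1]^2$ and points $p_j=(t_j,z_j)\in[0,1]\times[0,3]$. Substitute
$$\ell(y)=\frac{\delta+\sum_j(b_j+a_jy_j)-3ny_m}{6n},\qquad y=\Big(t_1,\dots,t_n,\frac{\sum_jz_j}{3n}\Big).$$
After scaling, $E(x,p)=\sum_if_i(x)g_i(p)$ is within $1/(8n)$ of
$$\Big(1-\delta^{-1}\sum_j(z_j-b_j-a_jt_j)\Big)^2.$$
Discard terms that vanish identically. The remaining factors are bounded, and we extend them by zero.

The integral $\int E\,d\lambda^n$ lies in $[7/8,9/8]$. Dividing by it, we may assume:

1. $\int E\,d\lambda^n=1$, and $E\le2$ on the support of $\lambda^n$.
2. After any one $z_j$ is replaced by $z_j+\delta$, the integral is at most $1/(4n)$.
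3. $\sum_i\|f_i\|_1\|g_i\|_1=\iint E\,dx\,dp\le C\delta^{-2}$.

Draw $(i,x,p)$ from the probability measure $f_i(x)g_i(p)\,d\lambda^n$.

*A ratio that must be large.* Let $R_j$ and $R_j^*$ act on the $j$th coordinate. Suppressing $i$, define
$$F_j=R^*_{j+1}\cdots R^*_nf,\qquad G_j=R_1\cdots R_jg\qquad(0\le j\le n).$$
Both depend on $(x_{\le j},p_{>j})$, and both are almost surely positive.

Integrating $fg\,d\lambda^n$ over $t_l$ for $l<j$ and over $a_l$ for $l>j$ leaves
$$F_jG_{j-1}\,dx_{<j}\,d\lambda(x_j,p_j)\,dp_{>j}.$$
Fix $i,x_{<j},p_{>j}$, and apply Lemma B.2 to $F_j$ and $G_{j-1}$. Their transforms are $F_{j-1}$ and $G_j$. Integrating, summing over $i$, and using property 2 gives
$$\mathbb P\Big(\frac{F_jG_{j-1}}{F_{j-1}G_j}\le\Lambda\Big)\le\frac1{4n}+8\sqrt{\Lambda\delta}.$$
Take $\Lambda=1/((32n)^2\delta)$, so that the right side is $1/(2n)$. The product of these ratios telescopes. With probability at least $1/2$,
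$$X:=\frac{fg}{F_0G_n}>\Lambda^n.\tag{3}$$

*First upper bound on the ratio.* Since $fg\le2$, integration along fibers gives $\mathbb E[g/G_n]\le2N$ and $\mathbb E[f/F_0]\le2\cdot3^nN$. By Markov's inequality, $X\le CN^2$ with probability at least $4/5$. Together with (3), this gives $N\ge c\delta^{-n/2}$.

*Second upper bound on the ratio.* Let $q_i$ be the probability of the index $i$. Consider the four random variables
$$\frac{q_i}{G_n\|f_i\|_1},\qquad\frac{q_i}{F_0\|g_i\|_1},\qquad\frac{\|f_i\|_1\|g_i\|_1}{q_i},\qquad\frac1{q_i}.$$
The pair $(i,x)$ has density $f_iG_n$, and $(i,p)$ has density $g_iF_0$. So the first two variables have mean at most one. The third has mean at most $C\delta^{-2}$ by property 3, and the fourth has mean at most $N$.

Their product is $1/(F_0G_n)$. With probability at least $3/5$, none exceeds ten times the bound on its mean, and then $X\le CN\delta^{-2}$. Together with (3), this gives $N\ge c\delta^{-(n-2)}$. Since $\delta\asymp\sqrt\epsilon$, the lemma follows. ∎

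**Proof of Theorem 3.** Each $\ell^2$ in Lemma B.3 is the slack of some $\nu\in K_0$, which can be chosen continuously in $\ell$. Apply Lemma B.1 to the affine functions $\nu\mapsto\sigma_\nu(y)+\epsilon$, and then apply Lemma B.3. The matching upper bound is Theorem 2. ∎

**Proof of Corollary 1.** For the upper bound, consider the $d$ faces $\{v_i=1\}$ of $[-1,1]^d$. On each, require $v^\top Zv+\epsilon$ to be generated by a dictionary attaining $D_{d-1}(2,\epsilon/(d+1))$. Every $Z\succeq0$ of trace one qualifies, and the requirement implies $Z\succeq-\epsilon I$. Theorem 1 bounds the size.

For the lower bound, write a nonzero $\ell$ as $\ell(y)=v^\top\bar y$, where $\bar y=(1,y)$ and $y\in[0,1]^{d-1}$. Apply Lemma B.1 to $Z\mapsto\bar y^\top Z\bar y+d\epsilon$ at $Z=vv^\top/|v|^2$. Multiply by $|v|^2\le1$ and apply Lemma B.3. ∎

**Proof of Corollary 2.** Call the other SICMDP $M'$. Mixing with its strictly feasible occupancy shows that every point of $K_\epsilon(M')$ is within $O(\epsilon)$ of $K_0(M')$. Take the affine image of an $\epsilon$-reformulation of $M'$, and intersect it with the occupancy polytope of $M_m$. This is an $O(\epsilon)$-reformulation of $M_m$. Theorems 2 and 3 give $\kappa_{m'}\ge\kappa_m$ if $m\ge7$, and $\kappa_{m'}>0$ if $m=2$. Since $\kappa_1=0$ and $\kappa$ is strictly increasing, $m'\ge m$. ∎

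**Proof of Theorem 4.** Take $k\ge7$ with $m$ dividing $k+1$. For $l\ge1$, put $h_l=2^{-k-l(k+1)/m}$. To each $v\in2^{-l}\mathbb Z^k\cap[0,1]^k$, assign a dyadic cube in $[0,1]^m$ of side $h_l$ and corner $y_{l,v}$. The total volume over all $l,v$ is at most one. Placing the cubes in order of decreasing size therefore keeps their interiors disjoint.

Fix a smooth bump $0\le\chi\le1$ that is supported in $(0,1)^m$ and attains one. In $M_k$, replace each monomial $\phi_i$ by
$$\sum_{l,v}h_l^\alpha\,\chi\big((y-y_{l,v})/h_l\big)\,\phi_i(v),$$
and add an action $a_0$ of cost zero. The resulting SICMDP on $[0,1]^m$ is $\alpha$-smooth, and $a_0$ is strictly feasible.

Given an $\epsilon$-reformulation, add the equation $\nu(a_0)=0$. The projection still contains the feasible set of $M_k$. For each of its points, the slack in $M_k$ is at least $-\epsilon h_l^{-\alpha}$ on the $l$th grid. By interpolation, it is at least $-\epsilon h_l^{-\alpha}-C4^{-l}$ on $[0,1]^k$.

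Choose the largest $l$ with $\epsilon\le h_l^\alpha4^{-l}$. We obtain a $C4^{-l}$-reformulation of $M_k$. By Theorem 3, its size is at least
$$c\,2^{l(k-3)}\ge c'\epsilon^{-(k-3)/(2+\alpha(k+1)/m)}.$$
The exponent tends to $m/\alpha$ as $k\to\infty$. ∎

**Proof of Theorem 5.** Fix an even $k\ge4$. We first show that the pairs $\big(\sum_s\beta_sc_\cdot(s),\sum_s\beta_s\big)$, with $\beta$ finitely supported in $[0,1]^2$, are dense in $C^k(Y)\times\mathbb R$.

Let $G(y)=1/(1+|y|^2)$. An annihilating functional gives a compactly supported distribution $\Theta$ and a number $b$ with $\Theta*G+b=0$ on the square. By analyticity this holds on $\mathbb R^2$, and decay at infinity forces $b=0$. As a mixture of Gaussians, $G$ has a positive Fourier transform away from zero. Hence $\Theta=0$, which proves density.

A dense subspace is also dense in each closed affine subspace of finite codimension. We may therefore prescribe the total weight $\sum_s\beta_s$ and all derivatives of order below $k$ at the origin. Approximate each monomial of degree at most two with total weight zero, and $2|y|^k$ with total weight one, each with error at most $|y|^k$. Take as states the finitely many outfalls used.

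For every quadratic $q\ge0$ with coefficient $\ell_1$-norm at most one, we obtain uniformly bounded weights, affine in $q$, with
$$\sum_s\beta_s=1,\qquad q(y)\le\sum_s\beta_sc_y(s)\le q(y)+4|y|^k.$$
For small $\Delta$, the vector $\mu+2\Delta(\mu-\beta)$ is a distribution. The policy that draws the next outfall from it has slack $2\Delta\sum_s\beta_sc_y(s)\ge0$.

Take $h=\epsilon^{1/k}$ and $q(y)=h^2\ell(y/h)^2$, and restrict to $y\in[0,h]^2$. After rescaling, Lemma B.1 gives a nonnegative factorization within $C\epsilon^{1-2/k}$ of $\ell^2$. Lemma B.3 yields $N_M(\epsilon)\ge c\epsilon^{-(1-2/k)/4}$. Take $k$ large. ∎

## C Auxiliary Lemma

**Lemma C.1.** Let $n\le6$, $\beta\in\mathbb R^n$ and $\rho\ge1$, and let $I$ be an interval of length one. At most $C\rho^4\log(2\rho)$ vectors $e\in\mathbb Z^n$ satisfy $|e|\le\rho$ and $|e|^2+\beta\cdot e\in I$, where $C$ is absolute.

*Proof.* The claim is trivial for $n\le4$. For $n=5,6$, fix the coordinates after the fourth. It then suffices to prove the bound $C\rho^2\log(2\rho)$ in four variables.

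Let $n_1(l)$ count the integer pairs $(e_1,e_2)\in[-\rho,\rho]^2$ whose contribution lies in $[l,l+1)$. Define $n_2$ likewise for $(e_3,e_4)$. The count is at most $\sum n_1(l)n_2(l')$, where $l+l'$ ranges over at most four values. This is at most $4\|n_1\|_2\|n_2\|_2$.

Now $\|n_1\|_2^2$ is at most the number of pairs of integer points $e,e+v$ in the square with
$$\big|2v\cdot e+|v|^2+(\beta_1,\beta_2)\cdot v\big|<1.$$
For $v\ne0$, this determines the integer $v\cdot e$. That leaves at most $1+2\rho\gcd(v)/\|v\|_\infty$ choices of $e$. Grouping by $g=\gcd(v)$,
$$\sum_{0<\|v\|_\infty\le2\rho}\frac{\gcd(v)}{\|v\|_\infty}\le\sum_{g\le2\rho}\frac{16\rho}{g}\le C\rho\log(2\rho).$$
The case $v=0$ contributes $O(\rho^2)$. Hence $\|n_1\|_2^2\le C\rho^2\log(2\rho)$, and the same holds for $n_2$. ∎
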